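# The $\sqrt T$ Communication Threshold in Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Wang, Tu and Zhang attained $O(T^{3/4})$ regret in distributed online convex optimization with $O(\sqrt T)$ communication rounds. They also showed that $C$ communication rounds, fixed in advance, force regret $\Omega(T/\sqrt C)$ for convex losses and $\Omega(T/C)$ for strongly convex losses. We study learners that choose when to communicate, against an adversary that adapts to their past decisions. In dimension $d$, both lower bounds persist up to $C\approx\sqrt{dT}$ and no further. Beyond this point, the regret depends on who sees the losses. If some learner sees the global loss, as in the original hard instances, the regret collapses: $O(\sqrt{dT}\log^2T)$ expected rounds give $O(\sqrt T)$ and $O(\log T)$ regret. For arbitrary local losses and at least three learners, there is no such collapse. The minimax regret is then $\Theta(\sqrt T+\min\{T/\sqrt C,\sqrt d\,(T/C)^{3/2}\})$ for convex losses and $\Theta(\log T+\min\{T/C,dT^2/C^3\})$ for strongly convex losses. On complete graphs, grids and cycles, we also determine the dependence on the network up to absolute constants.

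## 1 Introduction

In distributed online convex optimization (OCO), $n$ learners on a network observe local losses, and each is judged by its regret on their sum. The projection-free algorithm of Zhang et al. (2017) has $O(T^{3/4})$ regret and communicates in all $T$ rounds. Wan et al. (2022) obtained the same regret with $O(\sqrt T)$ communication rounds through their algorithm D-BOCG. They complemented it with lower bounds of $\Omega(T/\sqrt C)$ for convex losses and $\Omega(T/C)$ for strongly convex losses. Wan et al. (2024) later refined the dependence on the network.

These lower bounds suggest that $O(\sqrt T)$ regret requires $\Omega(T)$ communication rounds. However, their proofs fix the communication rounds first and then draw one loss for each silent interval. This leaves two questions. Is D-BOCG still optimal when learners may speak at random times, or in response to their losses? And is linear communication really needed for optimal regret?

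We answer both questions for the usual adaptive adversary, which sees all past decisions. The first answer is yes and the second is no. The budget $\sqrt T$ of D-BOCG turns out to be exactly where the known trade-off ends. Our contributions are as follows.

- **Minimax regret for every budget.** We give upper and lower bounds that match up to absolute constants, for convex and for strongly convex losses (Theorems 1–3). For a fixed dimension and network with $n\ge3$, $\Theta(T^{2/3})$ rounds are necessary and sufficient for $O(\sqrt T)$ regret.
- **A collapse on the original hard instances.** In the constructions of Wan et al. (2022), all learners but one receive the same loss, so some learner knows the global loss. In this *informed* setting, a small multiple of $\sqrt T$ rounds still forces regret $\Omega(T^{3/4})$. Yet $O(\sqrt T\log^2T)$ rounds give $O(\sqrt T)$ regret (Theorems 2 and 4).
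- **A separation between the two settings.** Above the threshold, the main cost is finding out whether local changes cancel each other. Our lower bound exploits this with decoy losses that sum to zero.

Table 1 gives the rates for fixed $n\geq3$ and $d$. Each cell lists the convex rate and then the strongly convex rate.

| Budget | Fixed schedule | Free schedule | Free schedule, informed |
|---|---|---|---|
| $1\le C\le c_1\sqrt T$ | $T/\sqrt C$; $\ T/C$ | $T/\sqrt C$; $\ T/C$ | $T/\sqrt C$; $\ T/C$ |
| $c_2\sqrt T\log^2T\le C\le T$ | $T/\sqrt C$; $\ T/C+\log T$ | $\sqrt T+(T/C)^{3/2}$; $\ \log T+T^2/C^3$ | $\sqrt T$; $\ \log T$ |

*Table 1: Minimax regret, for suitable constants $c_1,c_2>0$.*

Like the lower bounds of Wan et al. (2022), our results count only communication rounds. Our algorithms send long messages and are not projection-free, and we make no claim about their running time.

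## 2 Related Work

We first discuss distributed online learning, and then the single-learner techniques on which we build.

### 2.1 Distributed OCO with Limited Communication

Wan et al. (2024) proved lower bounds of $\Omega(n\rho^{-1/4}T/\sqrt C)$ and $\Omega(n\rho^{-1/2}T/C)$ on networks with spectral gap $\rho$, again for fixed schedules. They also gave nearly matching algorithms. On the computational side, Weibel et al. (2026), Sinha (2026) and Aggarwal (2026) showed that $T^{3/4}$ is the best dimension-free regret with $O(T)$ linear optimizations.

Kanade et al. (2012) studied distributed experts with a coordinator. Their adaptive lower bound uses an adversary that also watches the communication. Against an oblivious adversary, they save communication by using the negative regret of a faster learner inside blocks. Section 6 uses a multiscale form of that idea.

### 2.2 OCO with Limited Switching

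With $S$ changes of decision, the minimax regret is $\Theta(T/\sqrt S)$ if the adversary sees the current decision (Chen et al., 2020). Against oblivious adversaries one can do better by coupling consecutive random decisions (Kalai and Vempala, 2005; Geulen et al., 2010; Sherman and Koren, 2021). Agarwal et al. (2023) obtained $\widetilde O(\sqrt T+\sqrt d\,T/S)$ in this way, using the regularized Gibbs distributions of Gopi et al. (2022).

These guarantees require obliviousness, because a repeated sample is predictable. We instead couple whole *plans* of future decisions and play each sample only once.

## 3 Preliminaries

This section fixes the model and collects the tools shared by our two algorithms.

### 3.1 Definitions

The network is a connected undirected graph with $n\ge2$ nodes and diameter $D\le T$. The learners know the problem parameters and share a random seed. Round $t$ has three steps.

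1. The adversary chooses $f_{t,1},\dots,f_{t,n}$ as a function of its own coins and all decisions of earlier rounds.
2. Each learner $i$ chooses $\mathbf x_i(t)\in\mathcal K$ and then observes $f_{t,i}$.
3. Each learner may send arbitrary messages to its neighbors.

In particular, the adversary observes neither the seed nor the communication. With $f_t=\sum_if_{t,i}$, the regret of learner $i$ is
$$R_{T,i}=\sum_{t=1}^Tf_t(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$

**Definition 1.** A *communication round* is a round in which some message is sent. An algorithm has *expected budget* $C$ if, against every adversary, it uses at most $C$ such rounds in expectation. It has *strict budget* $C$ if it never uses more than $C$.

**Definition 2.** In the *informed setting*, one designated learner also observes $f_t$ in step 2.

For $0\le C\le T$ and an integer $1\le\ell\le D$, let
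$$\tau_\ell=\frac{\ell T}{C+\ell},\qquad \Gamma_\ell=\ell T+\min\{\tau_\ell T,\ d\tau_\ell^3\}.$$
Then $\ell/2\le\tau_\ell\le T$. We write $\tau=\tau_D$ and $\Gamma=\Gamma_D$. Norms are Euclidean, and $\operatorname{Lip}(h)$ is the Lipschitz constant of $h$. In the theorems, $O$ and $\Omega$ hide only absolute constants.

### 3.2 Assumptions

**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, contains the origin, and lies in the ball of radius $R$ around the origin.

**Assumption 2.** Every $f_{t,i}$ is convex and $G$-Lipschitz on $\mathcal K$.

These hold throughout. The losses are *$\alpha$-strongly convex* if every $f_{t,i}-\frac\alpha2\|\cdot\|^2$ is convex.

### 3.3 Algorithmic Ingredients

In the upper bounds we divide all losses by $nG$. We then extend each local loss to $\mathbb R^d$ by
$$\mathbf y\mapsto\min_{\mathbf x\in\mathcal K}\{f_{t,i}(\mathbf x)+\|\mathbf x-\mathbf y\|/n\}.$$
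The extension is convex and $1/n$-Lipschitz. It satisfies $f_{t,i}(\Pi\mathbf y)\le f_{t,i}(\mathbf y)$, where $\Pi$ is the projection onto $\mathcal K$. An informed learner extends $f_t$ in the same way, with Lipschitz constant $1$. We write $L_t=f_1+\dots+f_t$.

Let $F$ be convex and Lipschitz. Given $\beta,\eta>0$ and a center $\mathbf c$, set $\sigma^2=\eta/\beta$. The *soft minimum* and the *Gibbs law* of $F$ are
$$-\frac1\beta\ln\mathbb E\,e^{-\beta F(\mathbf c+\sigma Z)}\qquad\text{and}\qquad \pi_F(\mathbf y)\propto\exp\Big(-\beta F(\mathbf y)-\frac{\|\mathbf y-\mathbf c\|^2}{2\sigma^2}\Big),$$
where $Z$ is a standard Gaussian vector. We use the following standard facts.

**Lemma 1.** Let $g$ and $h$ be Lipschitz.

1. The soft minimum is convex (Prékopa, 1973) and $\operatorname{Lip}(F)$-Lipschitz as a function of $\mathbf c$.
2. $|\operatorname{Cov}_{\pi_F}(g,h)|\le\sigma^2\operatorname{Lip}(g)\operatorname{Lip}(h)$ (Brascamp and Lieb, 1976).
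3. If $\mathbf y^*$ is the mode of $\pi_F$, then $\mathbb E_{\pi_F}\|\mathbf y-\mathbf y^*\|^2\le d\sigma^2$.
4. As $F$ moves in the direction $h$, the soft minimum has derivative $\mathbb E_{\pi_F}h$, and $\mathbb E_{\pi_F}g$ has derivative $-\beta\operatorname{Cov}_{\pi_F}(g,h)$.

Item 3 follows from $\mathbb E\langle-\nabla\ln\pi_F(\mathbf y),\mathbf y-\mathbf y^*\rangle=d$ and strong convexity. Item 4 is differentiation under the integral.

In our algorithms, all learners play a common decision $\mathbf x_t$. Consider a procedure for $N$ rounds with parameters $\mathbf c\in\mathcal K$ and $\eta>0$. We say that it has *overhead* $U$ if, for all $\mathbf c$, all $\eta$ and all adversaries,
$$\mathbb E\max_{\mathbf u\in\mathcal K}\Big\{\sum_{t=1}^N\big(f_t(\mathbf x_t)-f_t(\mathbf u)\big)-\frac{3\|\mathbf u-\mathbf c\|^2}{\eta}\Big\}\le\eta U.$$
Padding with zero losses gives the same bound for shorter runs. The next lemma, proved in Appendix A, converts overhead into regret in the original scale.

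**Lemma 2.**

(a) Overhead $U$ for $T$ rounds gives $\mathbb ER_{T,i}\le4nGR\sqrt U$.

(b) Let $t_0\ge2D$ be an integer and $t_j=2^jt_0$. For each $j\ge0$ with $t_j<T$, take a procedure for $t_j$ rounds with overhead $U_j$. For $\alpha$-strongly convex losses, running these in succession with $D$ extra communication rounds each gives
$$\mathbb ER_{T,i}\le\frac{nG^2}{\alpha}\Big(2t_0+\sum_j\Big(D+\frac{12U_j}{t_j}\Big)\Big).$$

## 4 Distributed Plan Repair (D-PR)

We begin with an algorithm for arbitrary local losses.

### 4.1 The Algorithm

The learners agree on a plan of $K$ independent samples and play one per round. Suppose that one new loss moves the sampling law by $\epsilon$ in Hellinger distance. It then moves the law of the plan by about $\epsilon\sqrt K$, so $K$ rounds call for about $\epsilon K^{3/2}$ repairs. This suggests taking $\epsilon\approx K^{-3/2}$.

The next lemma, proved in Appendix B, supplies suitable sampling laws. A sample is a tuple $y$ of vectors, and $\bar y\in\mathbb R^d$ denotes its last component.

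**Lemma 3.** Fix $\mathbf c,\eta,\epsilon$ and $N$. There are positive densities $p_F$ and numbers $\Psi(F)$, indexed by convex Lipschitz $F$, with $\Psi(0)=0$. Their scores $\phi_F[h]=\partial_\theta\ln p_{F+\theta h}|_{\theta=0}$ are linear in $h$. For all convex Lipschitz $F,H,h$:

(a) $\mathbb E_{p_F}\phi_F[h]=0$ and $\mathbb E_{p_F}\phi_F[h]^2\le\epsilon^2\operatorname{Lip}(h)^2$.

(b) $|\phi_F[h]-\phi_H[h]|\le2\epsilon^2\operatorname{Lip}(F-H)\operatorname{Lip}(h)$ everywhere.

(c) $\mathbb E_{p_H}h(\bar y)\le\Psi(F+h)-\Psi(F)+\frac\eta3\operatorname{Lip}(h)\big(\operatorname{Lip}(F-H)+\operatorname{Lip}(h)\big)$.

(d) If $\operatorname{Lip}(F)\le N$, then $\Psi(F)\le F(\mathbf u)+2\|\mathbf u-\mathbf c\|^2/\eta+3d\eta/\epsilon^2$ for all $\mathbf u$.

Divide the $N$ rounds into *slots* of $2D$ rounds and *blocks* of $k$ slots. Set
$$K=2Dk,\qquad B=\lceil N/K\rceil,\qquad\epsilon=K^{-3/2}/3,\qquad\zeta=4\epsilon^2KD.$$
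Let $h_{m,i}$ be the total loss of learner $i$ in slot $m$. Let $F_m$ be the total global loss through slot $m$. Both are zero for $m\le0$.

In the last slot of each block, the learners flood all losses from earlier slots. So when the block with slots $a+1,\dots,a+k$ begins, everyone knows $H=F_{a-1}$.

**Algorithm 1: one block of D-PR in plan mode**

1. Using the seed, draw an independent entry $y_t\sim p_H$ for each round of the block. In round $t$, play $\Pi\bar y_t$.
2. At the start of each slot $m<a+k$, let $Y$ be the entries for slots $m+1,\dots,a+k$. Independently of the others, learner $i$ stays silent with probability
$$a_i(Y)=\min\Big\{1,\ \exp\sum_{y\in Y}\big(\phi_H[h_{m-1,i}](y)-\zeta/n\big)\Big\}.$$
Otherwise it raises an alarm.
3. If there is an alarm, flood it in the first $D$ rounds of the slot, and flood all losses from earlier slots in the other $D$ rounds. Then use the seed to redraw $Y$ from the density proportional to
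$$p_{F_{m-1}}^{\otimes}-p_{F_{m-2}}^{\otimes}\prod_ia_i.\tag{1}$$

Here $p^\otimes$ is the product density on the entries of $Y$, and every draw uses fresh randomness. Splitting an acceptance test into independent factors is the idea of the factorized Metropolis filter (Michel et al., 2014).

D-PR also has a *fixed mode*, which uses only the scheduled floods. If this mode begins after round $\rho$, the learners play
$$\operatorname*{argmin}_{\mathbf x\in\mathcal K}\Big\{\sum_{\rho<s\le t'}f_s(\mathbf x)+\frac{\|\mathbf x-\mathbf c\|^2}{2\eta}\Big\},$$
where $t'$ is the last round covered by the previous block's scheduled flood ($t'=0$ in the first block).

If $dK^2>N$, D-PR uses fixed mode from the start. Otherwise it starts in plan mode. It switches permanently to fixed mode at the first block boundary at which more than $3B$ slots have contained communication.

### 4.2 Theoretical Guarantees

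**Proposition 1.** D-PR has strict budget $10D\lceil N/K\rceil$ and overhead $30(DN+\min\{KN,dK^3\})$.

Choosing $K$ according to the budget gives our general upper bound.

**Theorem 1.** For every network and every $0\le C\le T$, there is an algorithm with strict budget $C$ such that, for all $i$,
$$\mathbb ER_{T,i}=O\big(nGR\sqrt\Gamma\big).$$
For $\alpha$-strongly convex losses, there is one such that
$$\mathbb ER_{T,i}=O\Big(\frac{nG^2}\alpha\Big(D\log\frac{2T}D+\frac\Gamma T\Big)\Big).$$

**Remark 1.** If only fixed mode is used, the same proof gives the strongly convex bound with $\tau$ in place of $\Gamma/T$. So the $\Omega(T/C)$ bound of Wan et al. (2022) is attained by a fixed schedule, with an additive rather than multiplicative $\log T$.

### 4.3 Analysis

#### 4.3.1 Proof of Proposition 1

**Repairs are exact.** Consider step 2 in slot $m$. Write $F=F_{m-2}$, $h_i=h_{m-1,i}$ and $h=\sum_ih_i$. For $\theta\in[0,1]$ we have $\operatorname{Lip}(F+\theta h-H)\le K$. Lemma 3(b) therefore gives
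$$\ln\frac{p_{F+h}}{p_F}=\int_0^1\phi_{F+\theta h}[h]\,d\theta\ge\sum_i\phi_H[h_i]-\zeta.$$
Thus (1) is nonnegative. If $Y\sim p_F^\otimes$, the total mass of (1) equals the alarm probability. After step 3, the density of $Y$ is then $p_F^\otimes\prod_ia_i$ plus (1), which is $p_{F+h}^\otimes$.

Let $\mathcal H_t$ be generated by the adversary's coins, all randomness of earlier blocks, and the entries played before round $t$. We claim that at the start of slot $m$, given this history, the unplayed entries of the block are independent with law $p_{F_{m-2}}$.

This holds in the first slot. In each slot, the functions in the test are determined by the history, and the repair does not involve the entries of that slot. Those entries therefore remain independent of the repaired $Y$, and revealing them does not change its law. The claim follows by induction.

In particular, for $t$ in slot $m$, the entry $y_t$ has law $p_{F_{m-2}}$ given $\mathcal H_t$, while $f_t$ is $\mathcal H_t$-measurable.

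**Repairs are rare.** We have $\operatorname{Lip}(h_i)\le2D/n$ and $|\phi_H[h_i]-\phi_F[h_i]|\le\zeta/n$. By Lemma 3(a) and $1-\min\{1,e^x\}\le|x|$, the conditional alarm probability is at most
$$\sum_i\mathbb E\Big|\sum_{y\in Y}\phi_F[h_i](y)\Big|+2K\zeta\le2D\epsilon\sqrt K+2K\zeta=\frac7{9k}.$$

Let $W_b\le k$ count the communicating slots of block $b$ if it is in plan mode, and let $W_b=0$ otherwise. Given earlier blocks, $W_b$ has mean at most $2$ and variance at most $2k$. Chebyshev's inequality for the associated martingale gives
$$\Pr\Big(\sum_bW_b>3B\Big)\le\frac{2k}{B}\le\frac{K^2}N.\tag{2}$$
Plan mode is used only if $k\le K\le N/K\le B$. Hence at most $3B+k+B\le5B$ slots ever contain communication, which proves the budget.

**Regret.** Let $\rho$ be the number of rounds in plan mode. The event $\{t\le\rho\}$ belongs to $\mathcal H_t$. On this event, Lemma 3(c) gives
$$\mathbb E[f_t(\mathbf x_t)\mid\mathcal H_t]\le\Psi(L_t)-\Psi(L_{t-1})+\tfrac43\eta D.$$
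Summing and applying Lemma 3(d), we obtain
$$\mathbb E\max_{\mathbf u\in\mathcal K}\Big\{\sum_{t\le\rho}(f_t(\mathbf x_t)-f_t(\mathbf u))-\frac{2\|\mathbf u-\mathbf c\|^2}\eta\Big\}\le\eta\big(\tfrac43DN+27dK^3\big).$$

In fixed mode, $t-t'\le2K$. By strong convexity, the played point is within $2\eta K$ of the minimizer that includes all losses from round $\rho+1$ through round $t$. The be-the-leader inequality then bounds the regret of this mode against $\mathbf u$ by $\|\mathbf u-\mathbf c\|^2/(2\eta)+2\eta KN$.

If $dK^2>N$, this proves the claim. Otherwise, (2) shows that the term $2\eta KN$ contributes at most $2\eta K^3$ in expectation. Adding the two modes completes the proof. ∎

#### 4.3.2 Proof of Theorem 1

**Convex losses.** If $C<21D$, then $\Gamma=\Omega(T^2)$, and it suffices to play the origin. Otherwise let $K$ be the least multiple of $2D$ with $K\ge20\tau$, so that $K\le24\tau$. D-PR uses at most $(C+D)/2+10D\le C$ rounds and has overhead $O(\Gamma)$. Apply Lemma 2(a).

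**Strongly convex losses.** Apply Lemma 2(b) with
$$t_0=\max\{2D,\lceil(168\tau)^2/T\rceil\},\qquad \lambda_j=168\tau\sqrt{t_j/T}\le t_j.$$
Procedure $j$ is D-PR with the least block length $K_j\ge\lambda_j$ that is a multiple of $2D$.

If $C<D$, then $t_0\ge T$ and nothing is sent. Otherwise, since $\sum_j\sqrt{t_j}\le4\sqrt T$, the number of communication rounds is at most
$$\sum_j21Dt_j/\lambda_j\le(C+D)/2\le C.$$
Since $K_j\le\max\{2D,2\lambda_j\}$, Proposition 1 gives
$$U_j/t_j=O\big(D+\sqrt{t_j/T}\,\min\{\tau,d\tau^3/T\}\big).$$
There are at most $\log_2(T/D)$ procedures. Finally, $t_0=O(D+\tau^2/T)=O(\Gamma/T)$ because $1/2\le\tau\le T$. Summing proves the bound. ∎

## 5 Lower Bounds

As in Wan et al. (2022), let $\mathcal K=[-R/\sqrt d,R/\sqrt d]^d$. We describe the network through two configurations.

- A *$(\nu,\ell)$-pair* is a learner $v$ and a set $\mathcal A$ of $\nu$ learners at distance at least $\ell\ge1$ from $v$.
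- A *$(\nu,\ell)$-triple* has a further set $\mathcal B$ of $\nu$ learners at distance at least $\ell$ from both $v$ and $\mathcal A$.

### 5.1 Convex Losses

**Theorem 2.** Consider any algorithm with expected budget $C$.

(a) Given a $(\nu,\ell)$-triple, some adversary with linear losses forces $\mathbb ER_{T,v}=\Omega(\nu GR\sqrt{\Gamma_\ell})$.

(b) In the informed setting, suppose that the informed learner lies in the set $\mathcal A$ of a $(\nu,\ell)$-pair. Then some adversary with linear losses forces $\mathbb ER_{T,v}=\Omega(\nu GR\sqrt{\ell T})$. If $C+\ell\le10^{-4}\ell\sqrt{dT}$, the bound improves to $\Omega(\nu GR\sqrt{\tau_\ell T})$.

**Proof.** The bound $\Omega(\nu GR\sqrt{\ell T})$ follows from the standard delay argument (see Wan et al., 2024). In each full interval of $\ell$ rounds, give all of $\mathcal A$ the loss $\pm G\langle\mathbf 1/\sqrt d,\mathbf x\rangle$ with a fresh random sign. All other losses are zero. The sign cannot affect the decisions of $v$ in that interval, so Khintchine's inequality gives the bound.

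This settles both parts when $\tau_\ell$ is bounded by a constant. We may therefore assume $K:=\lfloor\tau_\ell/200\rfloor\ge4096$.

**Parameters.** Let
$$B=\lfloor T/K\rfloor,\qquad r=\min\{d,\lfloor B/8\rfloor\},\qquad M=\lfloor B/r\rfloor.$$
Then $B\ge200C/\ell+199$, $M\ge8$, and $rM\ge B/2\ge100C/\ell$. Also, $M=8$ if $r<d$.

Set $P=\min\{M/2,K/512\}$ in part (a), and $P=M$ in part (b). The hypothesis of (b) implies $dK^2\ge512T$. So in both parts, $4\le P\le K/512$. Define
$$q=\frac PM,\qquad\eta=\frac1{K\sqrt P},\qquad\Lambda=\frac{\eta K^2}4.$$
These choices give $\Lambda^2\ge32K$ and $K\le1/(2\eta)$.

Take $r$ disjoint groups of $\lfloor d/r\rfloor$ coordinates, with normalized indicator vectors $\mathbf u_1,\dots,\mathbf u_r$. On $\mathcal K$, the values $\langle\mathbf u_j,\mathbf x\rangle$ range independently over an interval $[-w,w]$ with $w\ge R/\sqrt{2r}$.

**The adversary.** There are $r$ stages, each with $M$ blocks of $K$ rounds. Leftover rounds have zero losses. Each block independently receives one of the types below. In stage $j$, the local loss is $G\langle\mathbf u_j,\mathbf x\rangle$ times the listed coefficient.

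| Type | Probability | On $\mathcal A$ | On $\mathcal B$ | Elsewhere |
|---|---|---|---|---|
| real$^\pm$ | $q/2$ each | $g_t$ | $0$ | $0$ |
| decoy$^\pm$ | $(1-q)/3$ each | $g_t$ | $-g_t$ | $0$ |
| empty | $(1-q)/3$ | $0$ | $0$ | $0$ |

In part (b), $q=1$, so only real blocks occur.

Let $\xi_t=\langle\mathbf u_j,\mathbf x_v(t)\rangle/w$. Let $S$ be the sum of $g_t$ over the completed real blocks of the stage. Number the rounds of the current block from $1$ to $K$, and set
$$z_t=\xi_t+\eta S,\qquad b_1=\pm\tfrac12,\qquad b_{t+1}=b_t+z_t/\Lambda,$$
where the sign is that of the type. Put $g_t=b_t$ if $|b_s|\le1$ for all $s\le t$, and $g_t=0$ otherwise. This rule uses only past decisions.

If $|S|\ge1/(2\eta)$ at the start of a block, the stage *halts* and its remaining losses are zero. Hence $|S|\le1/\eta$ and $|z_t|\le2$ always.

Only real blocks have a nonzero global loss. Therefore $R_{T,v}$ equals $\nu Gw$ times the sum, over all stages, of the final value of
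$$\sum_{t\text{ real}}g_t\xi_t+|S|.\tag{3}$$
We track (3) with the potential $\Phi=\sum_{t\text{ real}}g_t\xi_t+\eta S^2/2$.

**The gain in one block.** Fix the seed and the history before a block of a stage that has not halted. Each of the five types now determines one continuation.

In a real continuation, let $t^*\le K$ be the last round for which $|b_1|,\dots,|b_{t^*}|\le1$. We have
$$b_tz_t=\frac\Lambda2(b_{t+1}^2-b_t^2)-\frac{z_t^2}{2\Lambda}.$$
Since $2K/\Lambda\le\Lambda/16$, the potential changes by
$$\Delta\Phi=\sum_tg_tz_t+\frac\eta2\Big(\sum_tg_t\Big)^2\ge\frac\Lambda2b_{t^*+1}^2+\frac\eta2\Big(\sum_tg_t\Big)^2-\frac{3\Lambda}{16}.\tag{4}$$

Call the block *blind* if $v$ makes the same decisions in real$^+$ and real$^-$. In a blind block there are two possibilities.

- One continuation has $t^*<K$. Then its first term on the right of (4) exceeds $\Lambda/2$.
- Both have $t^*=K$. Then their sums $\sum_tg_t$ differ by $K$, so the second term is at least $\eta K^2/8=\Lambda/2$ in one of them.

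Thus the average of $\Delta\Phi$ over the two signs is at least $\Lambda/16$ in a blind block. It is at least $-3\Lambda/16$ in any block.

**A block that is not blind is expensive.** A learner's *view* consists of the seed, its observed losses and its received messages. Let $W$ be the number of communication rounds in the block. We show that if the block is not blind, then $W$ has conditional mean at least $\ell/12$.

In part (b), let $s_t$ count the rounds of the block before $t$ in which either real continuation communicates. By induction, learners farther than $s_t$ from $\mathcal A$ have equal views in both continuations at the start of round $t$. If the block is not blind, the two continuations together have at least $\ell$ communication rounds. So $W$ has mean at least $\ell/2$.

In part (a), call a round *marked* if it is a communication round in decoy$^+$, decoy$^-$ or the empty continuation. Suppose that fewer than $\ell/2$ rounds are marked, and let $s_t$ count those before $t$. We claim that at the start of round $t$:

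1. Every learner farther than $s_t$ from $\mathcal A$ has the same view in real$^+$, real$^-$ and the empty continuation.
2. Every learner farther than $s_t$ from $\mathcal B$ has the same view in a real continuation as in the decoy of the same sign.

Both statements hold initially. Assume them through round $t$. They both apply to $v$, so its decisions agree in all five continuations. Hence $g_t$ is the same in each real continuation and its decoy, and the new losses preserve both statements.

Since $2s_t<\ell$, every learner is covered by at least one statement. If round $t$ is unmarked, it follows that nobody sends in a real continuation either, and the statements persist. If it is marked, then $s_{t+1}=s_t+1$. A learner farther than $s_t+1$ from either set hears only from learners farther than $s_t$ from that set, so the statements again persist.

The claim shows that the block is blind. So a block that is not blind has at least $\ell/2$ marked rounds. Each of the three non-real types has probability at least $1/6$, which gives the bound $\ell/12$.

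**Summing the gains.** Conditionally on the seed and the history, we have shown that
$$\mathbb E\,\Delta\Phi\ge q\Lambda\Big(\frac1{16}-\frac{3\,\mathbb EW}\ell\Big).$$
The quantity (3) exceeds $\Phi$ by $|S|-\eta S^2/2\ge|S|/2$. If the stage halts, this excess is at least $1/(4\eta)=q\Lambda M$, which covers the gain of all skipped blocks. Summing over the stages and using $rM\ge100C/\ell$, we get
$$\mathbb ER_{T,v}\ge\nu Gw\,q\Lambda\Big(\frac{rM}{16}-\frac{3C}\ell\Big)\ge\frac{\nu Gw\,rK\sqrt P}{128}\ge\frac{\nu GRK\sqrt{rP}}{128\sqrt2}.$$
In part (a), $rP\ge\min\{B/4,dK/512\}$. In part (b), $rP\ge B/2$. Since $K=\Theta(\tau_\ell)$ and $KB=\Theta(T)$, both claims follow. ∎

### 5.2 Strongly Convex Losses

**Theorem 3.** Consider $\alpha$-strongly convex losses with $G=2\alpha R$, and any algorithm with expected budget $C$. In the settings of Theorem 2, some adversary forces
$$\mathbb ER_{T,v}=\Omega\Big(\frac{\alpha R^2\nu^2}n\Big(\ell\log\frac{2T}\ell+\frac XT\Big)\Big).$$
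Here $X=\Gamma_\ell$ in setting (a). In setting (b), $X=\tau_\ell T$ if $C+\ell\le10^{-4}\ell\sqrt{dT}$, and $X=\ell T$ otherwise.

**Proof.** For $\theta\in(0,1]$, we simulate the linear game on $\theta\mathcal K$ with Lipschitz constant $G/4$. Add
$$\frac\alpha2\|\mathbf x\|^2+\frac G4\operatorname{dist}(\mathbf x,\theta\mathcal K)$$
to every local loss, run the given algorithm, and project its decisions onto $\theta\mathcal K$. The modified losses are $G$-Lipschitz and $\alpha$-strongly convex.

Each modified loss at $\mathbf x$ is at least the linear loss at the projection of $\mathbf x$. On $\theta\mathcal K$, it exceeds the linear loss by at most $\alpha\theta^2R^2/2$. By Theorem 2, for an absolute constant $c_0\in(0,1]$,
$$\mathbb ER_{T,v}\ge\frac{\alpha R^2}2\big(c_0\nu\theta\sqrt X-n\theta^2T\big).$$
Since $X\le2T^2$, we may take $\theta=c_0\nu\sqrt X/(2nT)$. This gives the term $X/T$.

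The logarithmic term is a delayed form of the usual estimation bound (compare Wan et al., 2024). Let $p$ be uniform on $[0,1]$, and let $s_1,s_2,\dots$ be independent Bernoulli$(p)$ variables. With $\mathbf u=\mathbf 1/\sqrt d$, use the losses
$$f_{t,i}(\mathbf x)=\tfrac\alpha2\|\mathbf x\|^2-\alpha Rs_b\langle\mathbf u,\mathbf x\rangle\,\mathbb 1[i\in\mathcal A]$$
in the $b$-th interval of $\ell$ rounds. During that interval, the decisions of $v$ depend only on the seed and $s_1,\dots,s_{b-1}$. Against the point $\mathbf x^*=(\nu/n)Rp\,\mathbf u\in\mathcal K$, each round costs in expectation
$$\frac{n\alpha}2\mathbb E\|\mathbf x_v(t)-\mathbf x^*\|^2\ge\frac{\alpha R^2\nu^2}{2n}\mathbb E\operatorname{Var}(p\mid s_1,\dots,s_{b-1})=\frac{\alpha R^2\nu^2}{12n(b+1)}.$$
Sum over the rounds and take the better of the two adversaries. ∎

### 5.3 Discussions

Every network with $n\ge3$ has a $(\lfloor(n-1)/2\rfloor,1)$-triple. Complete graphs, cycles and square grids are the three topologies tested by Wan et al. (2022). They have triples with $\nu=\Omega(n)$ and $\ell=\Omega(D)$: take separated arcs of a cycle or separated strips of a grid. Theorems 1–3 therefore give the following result.

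**Corollary 1.** On these three families with $n\ge3$, and with $\mathcal K$ the cube, the minimax value of $\max_i\mathbb ER_{T,i}$ for convex losses is
$$\Theta\Big(nGR\Big(\sqrt{DT}+\min\big\{\sqrt{\tau T},\ \sqrt d\,\tau^{3/2}\big\}\Big)\Big),\qquad\tau=\frac{DT}{C+D}.$$
For $\alpha$-strongly convex losses with $G=2\alpha R$, it is
$$\Theta\Big(n\alpha R^2\Big(D\log\frac{2T}D+\min\Big\{\tau,\ \frac{d\tau^3}T\Big\}\Big)\Big).$$
Both formulas hold for strict budgets and for expected budgets.

**Remark 2.** On any fixed network with $n\ge2$, Theorem 2(b) shows that $O(T^{3/4})$ regret needs $\Omega(\sqrt T)$ rounds, even when $d=1$. So the communication of D-BOCG is optimal among all randomized and event-triggered algorithms.

## 6 An Extension of Plan Repair to the Informed Setting

Above the threshold, our lower bound needs decoys. We now show that this need is real: when some learner sees the global loss, the regret collapses.

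### 6.1 The Algorithm

The informed learner repairs near entries of the plan often and distant entries rarely. It also gives recent losses slightly more weight than old ones. As a result, every movement of the sampling law earns negative regret. Once enough has been earned, the learner spends it on a higher temperature, which makes further repairs rarer.

For a run of $N$ rounds, let
$$J=\lceil\log_2(2N)\rceil,\qquad\gamma_j=\frac{2J}{J+j+1}\quad(-1\le j<J),\qquad\beta_k=\frac{2^{-k}d}\eta.$$
Time is divided into phases $k=0,1,\dots$. In phase $k$, $\pi_H$ denotes the Gibbs law with parameters $\beta_k,\eta,\mathbf c$. Step $t$ is performed as soon as $f_{t-1}$ has been observed.

**Algorithm 2: Tree Plan Repair (T-PR)**

1. To start a phase at step $t_0$, set $H_{t_0}=L_{t_0-1}$. Draw $\mathbf y_{t_0},\dots,\mathbf y_{t_0+2^J-1}$ independently from $\pi_{H_{t_0}}$ and broadcast them. Phase $0$ starts at step $1$ and uses the seed instead of a broadcast.
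2. At step $t>t_0$, let $2^j$ be the largest power of two dividing $t-t_0$. Compute
$$H_t=H_{t-2^j}+\gamma_j(L_{t-1}-L_{t-1-2^j}),\qquad\kappa_t=\operatorname{KL}(\pi_{H_t}\,\|\,\pi_{H_{t-2^j}}).$$
3. If the sum of the $\kappa$'s in this phase now exceeds $20dJ^2$, start the next phase at step $t$.
4. Otherwise, move $(\mathbf y_t,\dots,\mathbf y_{t+2^j-1})$ from the law $\pi_{H_{t-2^j}}^\otimes$ to the law $\pi_{H_t}^\otimes$ by a maximal coupling. Broadcast these entries only if they change.
5. In round $t$, all learners play $\Pi\mathbf y_{t-D+1}$. Entries with nonpositive indices are independent draws from the initial law, made with the seed.

Each broadcast takes at most $D$ rounds, so every entry arrives before it is played.

### 6.2 Theoretical Guarantees

**Proposition 2.** T-PR has overhead $9DN$ and expected budget $10DJ^2\sqrt{dN}$.

Applying Lemma 2, with $t_0=2D$ in part (b), gives the following theorem.

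**Theorem 4.** In the informed setting on any network, an expected budget of $O(D\sqrt{dT}\log^2(2T))$ suffices for
$$\mathbb ER_{T,i}=O(nGR\sqrt{DT})\quad\text{for all }i.$$
For $\alpha$-strongly convex losses, it suffices for $\mathbb ER_{T,i}=O(nG^2\alpha^{-1}D\log(2T/D))$.

**Remark 3.** Fix the network and the dimension. By Theorems 2(b) and 4, increasing the budget by a factor $O(\log^2T)$ lowers the minimax regret from $\Theta(T^{3/4})$ to $\Theta(\sqrt T)$. For strongly convex losses, it falls from $\Theta(\sqrt T)$ to $\Theta(\log T)$. Without an informed learner and with $n\ge3$, the same increase gains only logarithmic factors.

### 6.3 Analysis

We prove Proposition 2. Let $q_t$ be the law $\pi_{H_t}$ at the end of step $t$, with the temperature then in force.

**Conditional laws.** Let $\mathcal H_t$ be generated by the adversary's coins and the final entries with indices below $t$. It determines the losses through round $t+D-1$, and hence $q_t$, $\kappa_t$ and the phase.

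Given $\mathcal H_t$, the entries with indices at least $t$ are independent, and each has the law last assigned to it. This follows by induction. Revealing one entry does not affect the others. The entries repaired at step $t$ were last assigned their law at step $t-2^j$, since the steps in between touch only indices below $t$. Thus step 4 starts from the stated product law, and the final $\mathbf y_t$ has conditional law $q_t$.

**A concavity identity.** Let $\Psi_\beta$ denote the soft minimum with parameters $\beta,\eta,\mathbf c$. For convex Lipschitz $H$ and $h$, put
$$\psi(\gamma)=\Psi_\beta(H+\gamma h)-\Psi_\beta(H).$$
Lemma 1 gives $-\eta\operatorname{Lip}(h)^2\le\psi''\le0$ for $\gamma\ge0$. Direct calculation gives
$$\kappa(\gamma):=\operatorname{KL}(\pi_{H+\gamma h}\|\pi_H)=\beta(\psi-\gamma\psi'),\qquad\Big(\frac\psi\gamma\Big)'=-\frac{\kappa(\gamma)}{\beta\gamma^2}.$$
Hence $\kappa$ is nondecreasing, and $\kappa(\gamma)\le2\beta\eta\operatorname{Lip}(h)^2$ for $\gamma\le2$. Since $1/\gamma_j-1/\gamma_{j-1}=1/(2J)$, integration yields
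$$\frac{\psi(\gamma_j)}{\gamma_j}\ge\frac{\psi(\gamma_{j-1})}{\gamma_{j-1}}+\frac{\kappa(\gamma_j)}{2J\beta}.\tag{5}$$

**Communication.** The $\kappa$'s of phase $k$ sum to at most $2^{1-k}dN^3$. So the index $k^*$ of the last phase is at most $3J$.

By Pinsker's inequality, step 4 causes a broadcast with conditional probability at most $\sqrt{2^j\kappa_t/2}$. Over all executions of step 4, the $\kappa_t$ sum to at most $4J\cdot20dJ^2$. The lengths $2^j$ sum to at most $JN$, because for each $j$ the intervals $[t-2^j,t)$ are disjoint. By Cauchy–Schwarz, the expected number of broadcasts is at most
$$3J+\sqrt{40dJ^4N}\le10J^2\sqrt{dN}.$$

**Movement earns negative regret.** Consider a phase with rounds $t_0,\dots,t_1-1$ and parameter $\beta$. Pad it with zero losses to length $2^J$, and continue the recursion of step 2 without restarting.

For a dyadic interval $I$ of the padded phase, let $\psi_I$ be the function $\psi$ above. Here $H$ is the value at the first round of $I$, and $h$ is the total loss in $I$. If $I$ has halves $I_0,I_1$ of length $2^j$, step 2 implies
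$$\psi_I(\gamma_j)=\psi_{I_0}(\gamma_j)+\psi_{I_1}(\gamma_j).$$
Let $t$ be the first round of $I_1$. Applying (5) to both halves gives
$$\frac{\psi_I(\gamma_j)}{\gamma_j}\ge\frac{\psi_{I_0}(\gamma_{j-1})}{\gamma_{j-1}}+\frac{\psi_{I_1}(\gamma_{j-1})}{\gamma_{j-1}}+\frac{\kappa_t}{2J\beta}.$$
At the root, $\gamma_{J-1}=1$. At the leaves, $\gamma_{-1}=2$. An actual round contributes $\psi_{\{t\}}(2)/2\ge\mathbb E_{q_t}f_t-\eta$, and a padded round contributes zero. Summing over the tree,
$$\sum_{t=t_0}^{t_1-1}(\mathbb E_{q_t}f_t-\eta)\le\Psi_\beta(L_{t_1-1})-\Psi_\beta(L_{t_0-1})-\frac1{2J\beta}\sum_t\kappa_t.\tag{6}$$
If the phase ends through step 3, the last sum includes the term that ended it. The subtracted amount is then at least $10dJ/\beta$.

**Joining the phases.** Let $\Psi_\infty(F)=\min_{\mathbf y}\{F(\mathbf y)+\|\mathbf y-\mathbf c\|^2/(2\eta)\}$, with minimizer $\mathbf y^*$. Suppose that $\operatorname{Lip}(F)\le N$. Since $(\mathbf c-\mathbf y^*)/\eta$ is a subgradient of $F$ at $\mathbf y^*$,
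$$0\le F(\mathbf y)+\frac{\|\mathbf y-\mathbf c\|^2}{2\eta}-\Psi_\infty(F)-\frac{\|\mathbf y-\mathbf y^*\|^2}{2\eta}\le2N\|\mathbf y-\mathbf y^*\|.$$
For $\beta\le d/\eta$, it follows that
$$1\ge e^{-\beta(\Psi_\beta(F)-\Psi_\infty(F))}\ge\mathbb Ee^{-2N\sqrt d\|Z\|}\ge(2N)^{-d}\,\mathbb Ee^{-\sqrt d\|Z\|}\ge(2eN)^{-d}.$$
The third inequality rescales the Gaussian integral, and the fourth is Jensen's inequality. Thus $0\le\Psi_\beta(F)-\Psi_\infty(F)\le2dJ/\beta$.

Summing (6) over the phases and using $\beta_{k+1}=\beta_k/2$, we get
$$\sum_{t=1}^N\mathbb E_{q_t}f_t\le\Psi_\infty(L_N)+\eta N+2\eta J-\sum_{k<k^*}\frac{6dJ}{\beta_k}.\tag{7}$$

**Delay.** The conditional expected loss in round $t$ is at most $\mathbb E_{q_{\max\{1,t-D+1\}}}f_t$. The delay therefore adds at most $D'\sum_tW_1(q_{t-1},q_t)$ to (7), where $D'=\min\{D,N\}$ and $W_1$ is the Wasserstein distance.

At a fixed temperature, Lemma 1 gives $W_1(\pi_H,\pi_{H'})\le\eta\operatorname{Lip}(H-H')$. For $t>s$, the coefficient of $f_s$ in $H_t$ lies in $[1,2]$ and is nonincreasing in $t$. Hence $\sum_t\operatorname{Lip}(H_t-H_{t-1})\le3N$.

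Halving $\beta_k$ preserves the mode, so by Lemma 1 it moves the law by at most $3\sqrt{d\eta/\beta_k}$. Moreover,
$$3D'\sqrt{d\eta/\beta_k}\le\frac{3dJ}{\beta_k}+\frac{\eta DN}J.$$
The first term on the right is absorbed by the negative sum in (7), and there are at most $3J$ halvings. Since $J\le N$, we conclude that
$$\mathbb E\Big[\sum_{t=1}^Nf_t(\mathbf x_t)-\Psi_\infty(L_N)\Big]\le\eta(N+2J+6DN)\le9\eta DN.$$
By the definition of $\Psi_\infty$, this is the claimed overhead. ∎

## 7 Conclusion and Future Work

The trade-offs of Wan et al. (2022) hold for all communication schedules up to about $\sqrt{dT}$ rounds. Past that point, the regret collapses if one learner sees the global loss. Otherwise it follows the rates of Corollary 1.

Several questions remain. The informed threshold is located only within a factor $\log^2T$, and its upper bound uses an expected budget. Our decoy construction needs three learners, so the case of two learners with arbitrary losses is open above the threshold. It would also be useful to attain these rates with short messages and efficient updates.

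## Appendix A. Proof of Lemma 2

For (a), take $\mathbf c=\mathbf 0$ and $\eta=R/\sqrt U$.

For (b), the normalized global losses are $1$-Lipschitz and $\mu$-strongly convex on $\mathcal K$, with $\mu=\alpha/G$. Each therefore varies by at most $2/\mu$ on $\mathcal K$. So playing the origin in the first $t_0$ rounds costs at most $2t_0/\mu$.

Run procedure $j$ in rounds $t_j+1,\dots,\min\{2t_j,T\}$ with fresh randomness. Use the parameters $\eta_j=12/(\mu t_j)$ and $\mathbf c_j=\operatorname{argmin}_{\mathcal K}L_{t_j-D}$. Flooding during the preceding $D$ rounds makes $\mathbf c_j$ known to everyone.

The point $\mathbf c_j$ is within $2D/(\mu t_j)$ of $\operatorname{argmin}_{\mathcal K}L_{t_j}$. Strong convexity then gives, for $\mathbf u\in\mathcal K$,
$$L_{t_j}(\mathbf u)-\min_{\mathcal K}L_{t_j}\ge\frac{\mu t_j}4\|\mathbf u-\mathbf c_j\|^2-\frac{2D^2}{\mu t_j}\ge\frac{3\|\mathbf u-\mathbf c_j\|^2}{\eta_j}-\frac D\mu.$$
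During procedure $j$, the regret grows by
$$\max_{\mathbf u\in\mathcal K}\Big\{\sum_t\big(f_t(\mathbf x_t)-f_t(\mathbf u)\big)-\big(L_{t_j}(\mathbf u)-\min_{\mathcal K}L_{t_j}\big)\Big\},$$
where the sum is over its rounds. The expectation of this quantity is at most $\eta_jU_j+D/\mu$. Sum over $j$ and multiply by $nG$. ∎

## Appendix B. Proof of Lemma 3

The usual analysis of a single Gibbs law loses a logarithm in (d). We avoid this loss by composing Gibbs steps at shrinking scales, in the spirit of iterative localization (Feldman et al., 2020).

Let $\beta=\epsilon^2/\eta$, and set
$$\beta_j=2^j\beta,\qquad\eta_j=4^{-j}\eta,\qquad\sigma_j^2=\eta_j/\beta_j.$$
Then $\sum_{j\ge1}\beta_j\eta_j\le\epsilon^2$. Choose $J\ge1$ such that $N\sigma_J\sqrt d\le d/\beta$.

Put $V_J=F$. For $j=J,\dots,1$, let $V_{j-1}(\mathbf y)$ and $P_j(\mathbf y,\cdot)$ be the soft minimum and the Gibbs law of $V_j$, with parameters $\beta_j,\eta_j$ and center $\mathbf y$. By Lemma 1, all $V_j$ are convex and Lipschitz.

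Let $\Psi(F)=V_0(\mathbf c)$. Let $p_F$ be the law of the chain $(\mathbf y_1,\dots,\mathbf y_J)$ with kernels $P_j$, started at $\mathbf y_0=\mathbf c$. Up to terms independent of $F$,
$$\ln p_F=-\sum_{j=1}^J\beta_j\big(V_j(\mathbf y_j)-V_{j-1}(\mathbf y_{j-1})\big).\tag{8}$$
All functions below grow at most polynomially, so Gaussian tails justify differentiation under the integrals.

For Lipschitz $g$, the derivative of $P_jg$ along a unit vector $\mathbf e$ is $\sigma_j^{-2}\operatorname{Cov}_{P_j}(g,\langle\mathbf e,\cdot\rangle)$. Lemma 1 thus gives $\operatorname{Lip}(P_jg)\le\operatorname{Lip}(g)$.

The derivative of $V_j$ with respect to $F$ in the direction $h$ is $h_j=P_{j+1}\cdots P_Jh$. Hence $\operatorname{Lip}(h_j)\le\operatorname{Lip}(h)$. The second derivatives satisfy $V_J''=0$ and
$$V_{j-1}''[h,g]=P_jV_j''[h,g]-\beta_j\operatorname{Cov}_{P_j}(h_j,g_j).$$
By Lemma 1 and induction,
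$$|V_j''[h,g]|\le\sum_{l>j}\eta_l\operatorname{Lip}(h)\operatorname{Lip}(g)\le\frac{\eta_j}3\operatorname{Lip}(h)\operatorname{Lip}(g).\tag{9}$$

**(a)** By (8), $\phi_F[h]=-\sum_j\beta_j(h_j(\mathbf y_j)-h_{j-1}(\mathbf y_{j-1}))$. Under $p_F$ this is a sum of martingale differences. Its variance is at most $\sum_j\beta_j^2\sigma_j^2\operatorname{Lip}(h)^2\le\epsilon^2\operatorname{Lip}(h)^2$.

**(b)** By (8) and (9), the second derivative of $\ln p_F$ in the directions $h,g$ has absolute value at most $\frac53\epsilon^2\operatorname{Lip}(h)\operatorname{Lip}(g)$. Integrate along the segment from $H$ to $F$, which consists of convex functions.

**(c)** We have
$$\Psi(F+h)-\Psi(F)=\int_0^1\mathbb E_{p_{F+\theta h}}h(\bar y)\,d\theta.$$
By (9) with $j=0$, the integrand differs from $\mathbb E_{p_H}h(\bar y)$ by at most $\frac\eta3\operatorname{Lip}(h)\operatorname{Lip}(F+\theta h-H)$.

**(d)** The Gibbs variational inequality, with a Gaussian centered at $\mathbf u$, gives
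$$V_{j-1}(\mathbf y)\le\mathbb EV_j(\mathbf u+\sigma_jZ)+\frac{\|\mathbf u-\mathbf y\|^2}{2\eta_j}.$$
Use this at $\mathbf y=\mathbf c$ for $j=1$, and average it over $\mathbf y=\mathbf u+\sigma_{j-1}Z$ for $j\ge2$. Since $d\sigma_{j-1}^2/(2\eta_j)=4d/\beta_j$, we obtain
$$\Psi(F)\le F(\mathbf u)+N\sigma_J\sqrt d+\frac{2\|\mathbf u-\mathbf c\|^2}\eta+\sum_{j\ge2}\frac{4d}{\beta_j}\le F(\mathbf u)+\frac{2\|\mathbf u-\mathbf c\|^2}\eta+\frac{3d}\beta.\qquad∎$$

## References

- N. Agarwal, S. Kale, K. Singh, and A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.
- V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
- L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. *NeurIPS*, 2020.
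- V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.
- S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- V. Kanade, Z. Liu, and B. Radunović. Distributed non-stochastic experts. arXiv:1211.3212, 2012.
- M. Michel, S. C. Kapfer, and W. Krauth. Generalized event-chain Monte Carlo: Constructing rejection-free global-balance algorithms from infinitesimal steps. *Journal of Chemical Physics*, 2014.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
- U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. *COLT*, 2021.
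- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Y. Wan, G. Wang, W.-W. Tu, and L. Zhang. Projection-free distributed online learning with sublinear communication complexity. *Journal of Machine Learning Research*, 2022. arXiv:2103.11102.
- Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.
- J. Weibel, P. Gaillard, W. M. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- W. Zhang, P. Zhao, W. Zhu, S. C. H. Hoi, and T. Zhang. Projection-free distributed online learning in networks. *ICML*, 2017.
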